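# Universal approximation by radial basis function neural networks of fixed width: Hankel orders and the parity of the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Radial basis function neural networks (RBFNNs) with freely chosen widths are known to have the universal approximation property (UAP) unless their activation function is an even polynomial. We show that the widths are almost never needed. Let $h$ be a.e. continuous, of at most exponential growth, and not an even polynomial. The orders $\mu\ge-1/2$ at which the Hankel translates of $h$, with one fixed width, lack the UAP form either the empty set or a single progression $\mu_0,\mu_0+1,\mu_0+2,\dots$, and all these sets occur. Consequently, the standard translates $h(\|\mathbf x-\mathbf y\|)$ have the UAP in every even dimension or in every odd dimension. We also determine which sets of orders and widths make every such $h$ universal. Two orders with noninteger difference suffice, whereas at a single order no finite set of widths does. For networks whose nodes share an adjustable width, the UAP is characterized without any growth condition.

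**Keywords:** universal approximation property; RBF; fixed width; Hankel translation; mean-periodic function; nonpolynomiality; parity of the dimension

**Mathematics Subject Classification:** 41A30, 42A75, 44A15, 46F12

## 1. Introduction

### 1.1. Radial basis function neural networks (RBFNNs) and their widths

An RBFNN measures the distances from its input to finitely many points, passes them through an *activation function* $h$, and combines the results linearly. On $\mathbb R^d$ it has the form

$$v(\mathbf x)=\sum_{i=1}^N w_i\,h(r_i\|\mathbf x-\mathbf y_i\|),\tag{1.1}$$

with *weights* $w_i$, *centroids* $\mathbf y_i\in\mathbb R^d$ and scale factors $r_i>0$, which we call *widths*.

Three models should be distinguished. The widths may vary from node to node. They may have a common value, adjusted to the target function. Or they may be fixed once and for all, say $r_i=1$. The last model is that of Broomhead and Lowe [1] and of kernel methods, and it is our main subject.

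### 1.2. The universal approximation property (UAP) of RBFNNs

A class of networks has the UAP if it approximates all continuous functions on all compact sets. Park and Sandberg [2, 3] obtained density theorems for integrable kernels. For varying widths and continuous $h$, Pinkus [4] showed that the UAP holds exactly when $h$ is not an even polynomial, in analogy with the theorem of Leshno et al. [5] on perceptrons. Liao et al. [6] weakened continuity to a.e. continuity and local essential boundedness. Dilations are essential to these characterizations. The variant in [7] avoids them by giving each node another free parameter.

At a fixed width, nonpolynomiality is no longer sufficient. The translates of the cosine span a plane, and those of the Bessel kernels of [8] all solve one Helmholtz equation. By duality, the UAP fails exactly when $h(\|\cdot\|)$ is *mean-periodic*, that is, annihilated by convolution with a nonzero compactly supported measure [9–11]. This criterion concerns one dimension at a time, and it is usually verified through additional hypotheses, such as integrability or positive definiteness [12].

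### 1.3. RBFNNs of Hankel translates

Let $I=(0,\infty)$. For $\mu>-1/2$ and $x,s\ge0$, the normalized Hankel translation of order $\mu$ is

$$(T^\mu_sh)(x)=\frac{\Gamma(\mu+1)}{\sqrt\pi\,\Gamma(\mu+1/2)}\int_0^\pi h\big(\sqrt{x^2+s^2-2xs\cos\theta}\,\big)\sin^{2\mu}\theta\,d\theta .$$

We also set $(T_s^{-1/2}h)(x)=\frac12[h(x+s)+h(|x-s|)]$. When $\mu=d/2-1$, the value $(T_s^\mu h)(\|\mathbf x\|)$ is the mean of $h(\|\mathbf x-\mathbf y\|)$ over the sphere $\|\mathbf y\|=s$.

Networks built from these operators were studied by Arteaga and Marrero [13, 14]. Marrero proved that, with varying widths, they have the UAP if and only if $h$ is not an even polynomial, first for continuous $h$ [15] and then for a.e. continuous, locally essentially bounded $h$ [16]. Those two papers work with $\sigma(x)=x^{\mu+1/2}h(x)$ and

$$(\tau_s\sigma)(x)=\frac{(sx)^{\mu+1/2}}{2^\mu\Gamma(\mu+1)}(T_s^\mu h)(x).$$

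Their weighted norms become ordinary essential supremum norms in our normalization, which lets us keep $h$ fixed while $\mu$ varies.

A motivation given in [16] is that the order is a new parameter, whose tuning may improve a network. We ask how much this parameter can achieve, and in particular whether it can take the place of the widths.

### 1.4. A brief glossary on function spaces and networks

Throughout, orders belong to $[-1/2,\infty)$ and $h_r(x)=h(rx)$. Scalars are complex. For real activations and targets, real weights are obtained by taking real parts.

- $\mathcal A$ is the space of locally bounded, a.e. continuous functions on $[0,\infty)$. Up to changes on null sets, these are the activations of [16].
- $\mathcal A_{\exp}$ consists of the $h\in\mathcal A$ with $|h(x)|\le Ce^{ax}$ for some $C,a>0$.
- $\Pi$ consists of the functions that agree a.e. with an even polynomial.
- $\mathcal E$ is the space of even $C^\infty$ functions on $\mathbb R$, regarded on $[0,\infty)$, and $\mathcal D$ is the subspace of those with compact support.
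- $\mathcal O_{1/2}$ is the algebra of entire functions of order at most $1/2$.

**Definition 1.1.** *For $h\in\mathcal A$, the Hankel and the standard networks of fixed width are*

$$\mathcal S_\mu(h)=\operatorname{span}\{T_s^\mu h:s\in I\},\qquad \mathcal R_d(h)=\operatorname{span}\{h(\|\cdot-\mathbf y\|):\mathbf y\in\mathbb R^d\}.$$

*A set of functions on $[0,\infty)$, or on $\mathbb R^d$, has the UAP if it approximates every continuous function on every compact set in the essential supremum norm. The set of exceptional orders of $h$ is*

$$E(h)=\{\mu\ge-1/2:\ \mathcal S_\mu(h)\text{ lacks the UAP}\}.$$

If $h\in\Pi$, all these networks are polynomials of bounded degree, so every order is exceptional.

### 1.5. Structure and main results

Our main result (Theorem 5.2) states that, for every $h\in\mathcal A_{\exp}\setminus\Pi$,

$$E(h)=\emptyset\qquad\text{or}\qquad E(h)=\mu_0+\mathbb N_0\ \text{ for some }\mu_0\ge-1/2 .$$

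Thus, if a fixed-width network fails to be universal, any noninteger change of the order repairs it. For the standard model (1.1), it follows that **nonpolynomiality gives the UAP at a fixed width in all even dimensions or in all odd dimensions** (Corollary 5.3).

Section 2 collects preliminaries, and Section 3 reduces the UAP to mean periodicity. In Section 4, we attach to $h$ a resolvent transform, which is meromorphic at exceptional orders. In Section 5, we show that a noninteger change of order turns its nonzero poles into branch points. This proves the main result. We then show that nonoscillating activations have no exceptional order (Theorem 5.5). Section 6 determines the sets of orders and widths that guarantee the UAP (Theorem 6.1) and settles the case of a common adjustable width for all $h\in\mathcal A$ (Theorem 6.2).

Our transform is a Hankel version of the Carleman transform used by Kahane [10]. Mean periodicity at one fixed order has an extensive theory; see [17, 18]. The link between changes of dimension and fractional integration is also classical; see Schaback and Wu [19]. To our knowledge, the incompatibility of mean periodicity at two orders with noninteger difference, and its consequences for approximation, are new.

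## 2. Preliminaries: the Hankel translation and the Hankel convolution

We drop the index $\mu$ when only one order is involved. Put

$$d\omega_\mu(x)=x^{2\mu+1}dx,\qquad \Delta_\mu=\frac{d^2}{dx^2}+\frac{2\mu+1}{x}\frac d{dx},\qquad (u\#_\mu v)(x)=\int_0^\infty (T^\mu_xu)\,v\,d\omega_\mu .$$

The following facts are standard [17, 20, 21].

The operator $T_s$ is positive, fixes constants, is symmetric with respect to $\omega$, and is a contraction of $L^1(\omega)$. The value $(T_su)(x)=(T_xu)(s)$ depends only on the restriction of $u$ to $[|x-s|,x+s]$. It is jointly continuous in $(s,x)$ if $u$ is continuous. Moreover,

$$(T_su)(rx)=(T_{s/r}u_r)(x),\tag{2.1}$$

so $E(h_r)=E(h)$.

Under absolute convergence, $\#$ is commutative and associative and commutes with $T_s$. The operators $T_s$ and $\Delta$ preserve $\mathcal E$ and $\mathcal D$ and commute on them, and $s\mapsto T_s\rho$ is continuous into $\mathcal D$ for $\rho\in\mathcal D$. If $u\in L^1_{\rm loc}(\omega)$, then $\rho\#u\in\mathcal E$ and $\Delta(\rho\#u)=(\Delta\rho)\#u$. There is an approximate identity $\rho_\varepsilon\in\mathcal D$, supported in $[0,\varepsilon]$, with $\rho_\varepsilon\#u\to u$ in $L^1_{\rm loc}(\omega)$. For $\mu=d/2-1$, the product $\#$ is a constant multiple of the convolution of radial functions on $\mathbb R^d$.

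We write the Hankel transformation in terms of the eigenvalue of $\Delta$. Let

$$e_\mu(z,x)=\sum_{n=0}^\infty\frac{(zx^2/4)^n}{n!\,(\mu+1)_n},\qquad (\mathcal F_\mu u)(z)=\int_0^\infty u(x)\,e_\mu(z,x)\,d\omega_\mu(x).$$

The function $e_\mu(z,\cdot)$ spans the kernel of $\Delta-z$ in $\mathcal E$, and $|e_\mu(z,x)|\le\cosh(x\sqrt{|z|})$. In particular,

$$j_\mu(x)=e_\mu(-1,x)=2^\mu\Gamma(\mu+1)\,x^{-\mu}J_\mu(x)$$

is the normalized Bessel function, which is bounded.

For $u\in L^1(\omega)$, the transform is continuous on $(-\infty,0]$ and determines $u$. For $u,v\in L^1(\omega)$ and $\rho\in\mathcal D$,

$$\mathcal F(u\#v)=\mathcal Fu\,\mathcal Fv,\qquad \mathcal F(T_su)=e_\mu(\cdot,s)\,\mathcal Fu,\qquad \mathcal F(\Delta\rho)(z)=z\,\mathcal F\rho(z).$$

The Paley–Wiener theorem [22] states that $\mathcal F_\mu$ maps the functions of $\mathcal D$ supported in $[0,b]$ bijectively onto the space $\mathcal W_b$ of entire functions $\Phi$ such that

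$$\sup_{p\in\mathbb C}\,(1+|p|)^ne^{-b|\operatorname{Re}p|}\,|\Phi(p^2)|<\infty\qquad(n\in\mathbb N_0).$$

The algebra $\mathcal W=\bigcup_{b>0}\mathcal W_b\subset\mathcal O_{1/2}$ does not depend on $\mu$. It is stable under multiplication by polynomials, and its members have no common zero.

Finally, $\mathcal O_{1/2}$ is stable under differentiation, and a quotient of two of its members belongs to it whenever that quotient is entire [23].

## 3. Uniform approximation and mean periodicity

The results of this section are of a familiar kind; compare [6], [9] and [16, Lemma 4.2]. We prove them in the form needed later.

**Lemma 3.1.** *Let $h\in\mathcal A$. If $\rho\in\mathcal D$, then $\rho\#_\mu h$ is a locally uniform limit of members of $\mathcal S_\mu(h)$. If $\psi\in C_c^\infty(\mathbb R^d)$, then $\psi*h(\|\cdot\|)$ is a locally uniform limit of members of $\mathcal R_d(h)$.*

*Proof.* Let $\rho$ be supported in $[0,b]$, and fix $c,\varepsilon>0$. Since $h$ is locally Riemann integrable, there are continuous functions $u$ and $\eta\ge0$ with $|h-u|\le\eta$ on $[0,b+c]$ and $\int_0^{b+c}\eta\,d\omega<\varepsilon$. Put

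$$\Sigma_nv=\frac bn\sum_{i=1}^n\rho(s_i)\,s_i^{2\mu+1}\,T_{s_i}v,\qquad s_i=ib/n,$$

and define $\Sigma_n^+$ in the same way with $|\rho|$ in place of $\rho$. By positivity,

$$|\Sigma_nh-\rho\#h|\le\Sigma_n^+\eta+|\Sigma_nu-\rho\#u|+|\rho|\#\eta\qquad\text{on }[0,c].$$

By joint continuity, $\Sigma_nu\to\rho\#u$ and $\Sigma_n^+\eta\to|\rho|\#\eta$ uniformly on $[0,c]$. Also,

$$(|\rho|\#\eta)(x)=\int_0^{b+c}(T_x|\rho|)\,\eta\,d\omega\le\varepsilon\|\rho\|_\infty\qquad(0\le x\le c).$$

As $\varepsilon$ is arbitrary, $\Sigma_nh\to\rho\#h$ uniformly on $[0,c]$. Riemann sums over cubes give the second assertion in the same way. □

For $h\in\mathcal A$, define

$$\mathcal J_\mu(h)=\{\mathcal F_\mu\varphi:\ \varphi\in\mathcal D,\ \varphi\#_\mu h=0\}\subset\mathcal W .$$

For a complex measure $m$ on $[0,c]$, write $(\mathcal F_\mu m)(z)=\int e_\mu(z,s)\,dm(s)$. This function is entire. It is nonzero if $m\neq0$, because the even polynomials are dense in $C[0,c]$.

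**Lemma 3.2.** *If $\int(\rho\#_\mu h)\,dm=0$ for all $\rho\in\mathcal D$, then $\Psi\,\mathcal F_\mu m\in\mathcal J_\mu(h)$ for all $\Psi\in\mathcal W$.*

*Proof.* Write $\Psi=\mathcal F\rho$ and put $\varphi=\int T_s\rho\,dm(s)\in\mathcal D$. Then $\mathcal F\varphi=\Psi\,\mathcal Fm$, and

$$(\varphi\#h)(x)=\int T_s(\rho\#h)(x)\,dm(s)=\int\big((T_x\rho)\#h\big)(s)\,dm(s)=0.\qquad\square$$

**Proposition 3.3.** *Let $h\in\mathcal A$.*

*(i) $\mu\in E(h)$ if and only if $\mathcal J_\mu(h)\ne\{0\}$.*

*(ii) $\mathcal R_d(h)$ lacks the UAP if and only if $d/2-1\in E(h)$.*

*When either class has the UAP, approximation also holds in the supremum norm.*

*Proof.* Suppose $\varphi\#h=0$ with $0\ne\varphi\in\mathcal D$. Then $\int v\varphi\,d\omega=0$ for all $v\in\mathcal S_\mu(h)$, so $\overline\varphi$ cannot be approximated. If instead $\mathcal J_\mu(h)=\{0\}$, then Lemma 3.2 and the Hahn–Banach theorem show that $\{\rho\#h:\rho\in\mathcal D\}$ is dense in every $C[0,c]$. Lemma 3.1 then gives the UAP in the supremum norm.

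Let $H=h(\|\cdot\|)$. The same reasoning shows that $\mathcal R_d(h)$ lacks the UAP if $\psi*H=0$ for some nonzero $\psi\in C_c^\infty(\mathbb R^d)$, and has it in the supremum norm otherwise. Given such a $\psi$, average $\psi*\overline{\psi(-\,\cdot)}$ over the orthogonal group. The result is radial, annihilates $H$, and equals $\|\psi\|_2^2\ne0$ at the origin. Hence (ii) follows from (i). □

## 4. The resolvent transform of an activation function

Let $h\in\mathcal A_{\exp}$ satisfy $|h(x)|\le Ce^{ax}$, and put $A=2a^2$. Define

$$\Theta(t)=\frac1{2t}\int_0^\infty h(x)\,e^{-x^2/4t}\,x\,dx\qquad(t\in I).$$

The inequality $ax\le x^2/(8t)+At$ gives $|\Theta(t)|\le2Ce^{At}$. Therefore

$$L_\mu(z)=\int_0^\infty e^{-zt}\,t^\mu\,\Theta(t)\,dt,\qquad (G_\mu h)(z)=\frac{z^\mu L_\mu(z)}{\Gamma(\mu+1)}\tag{4.1}$$

are holomorphic for $\operatorname{Re}z>A$, with the principal branch of $z^\mu$, and

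$$|L_\mu(z)|\le2C\,\Gamma(\mu+1)(\operatorname{Re}z-A)^{-\mu-1}.\tag{4.2}$$

We call $G_\mu h$ the *resolvent transform* of $h$, and keep the same symbol for its analytic continuations. Note that $\Theta$ does not depend on $\mu$.

The relation $L_{\mu+1}=-L_\mu'$, a change of variables and a direct computation give, respectively,

$$(\mu+1)\,G_{\mu+1}h=\mu\,G_\mu h-z\,(G_\mu h)',\tag{4.3}$$

$$(G_\mu h_r)(z)=r^{-2}(G_\mu h)(z/r^2),\tag{4.4}$$

$$G_\mu(x^{2n})(z)=4^nn!\,(\mu+1)_n\,z^{-n-1}.\tag{4.5}$$

Uniqueness for the Laplace transformation, applied twice, shows that $G_\mu h$ determines $h$ a.e.

To connect $G_\mu$ with the Hankel convolution, consider the heat and resolvent kernels

$$g_t(x)=\frac{2\,e^{-x^2/4t}}{\Gamma(\mu+1)(4t)^{\mu+1}},\qquad k_z(x)=\int_0^\infty e^{-zt}g_t(x)\,dt\qquad(t,z,x\in I).$$

Termwise integration gives $\mathcal Fg_t(w)=e^{tw}$. Hence $k_z\in L^1(\omega)$ and

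$$(\mathcal Fk_z)(w)=\frac1{z-w}\qquad(w\le0).\tag{4.6}$$

Moreover, $k_z$ is a multiple of $x^{-\mu}K_\mu(x\sqrt z)$, where $K_\mu$ is the Macdonald function. It is thus smooth on $I$ and satisfies $\Delta k_z=zk_z$ there.

**Lemma 4.1.** *For real $z>A$, we have $\int_0^\infty e^{ax}k_z\,d\omega_\mu<\infty$ and $(G_\mu h)(z)=\int_0^\infty h\,k_z\,d\omega_\mu$.*

*Proof.* The first assertion follows from $\int e^{ax}g_t\,d\omega\le2^{\mu+1}e^{At}$. The substitution $t\mapsto x^2/(4zt)$ in the definition of $k_z$ gives

$$x^{2\mu+1}k_z(x)=\frac{z^\mu x}{2\,\Gamma(\mu+1)}\int_0^\infty e^{-zt-x^2/4t}\,t^{\mu-1}dt .$$

Multiply by $h(x)$ and apply Fubini's theorem. □

**Lemma 4.2.** *If $z^nG_\mu h\in\mathcal O_{1/2}$ for some $n\in\mathbb N_0$, then $h\in\Pi$. If this holds with $n=0$, then $h=0$ a.e.*

*Proof.* By (4.2), the entire function $z^nG_\mu h$ is polynomially bounded on the line $\operatorname{Re}z=A+1$. Its order is less than one, so the Phragmén–Lindelöf principle makes it polynomially bounded on both sides of the line. It is therefore a polynomial.

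Estimate (4.2) also gives $(G_\mu h)(z)=O(1/z)$ as $z\to+\infty$. Thus $G_\mu h$ is a linear combination of $z^{-1},\dots,z^{-n}$, and is zero if $n=0$. Now use (4.5) and the injectivity of $G_\mu$. □

**Lemma 4.3.** *Let $\Phi\in\mathcal W$. Then $\Phi\in\mathcal J_\mu(h)$ if and only if $\Phi\,G_\mu h\in\mathcal O_{1/2}$.*

*Proof.* Write $\Phi=\mathcal F\varphi$, with $\varphi\in\mathcal D$ supported in $[0,b]$. For real $z>A$, set

$$\psi_z=\varphi\#k_z-\Phi(z)\,k_z\in L^1(\omega).$$

Since $|\varphi|\#|h|=O(e^{ax})$, we have $\varphi\#h\in\mathcal A_{\exp}$. Lemma 4.1, Fubini's theorem and the symmetry of $(T_x\varphi)(y)$ yield

$$G_\mu(\varphi\#h)(z)-\Phi(z)(G_\mu h)(z)=\int_0^\infty h\,\psi_z\,d\omega.\tag{4.7}$$

We claim that the right-hand side extends to a member of $\mathcal O_{1/2}$.

By (4.6),

$$(\mathcal F\psi_z)(w)=\frac{\Phi(w)-\Phi(z)}{z-w}.$$

This is entire in $w$, and is $O(e^{b|\operatorname{Re}p|})$ at $w=p^2$. Hence $\mathcal F(\rho_\varepsilon\#\psi_z)\in\mathcal W_{b+\varepsilon}$, so $\rho_\varepsilon\#\psi_z$ is supported in $[0,b+\varepsilon]$. Letting $\varepsilon\to0$, we find that $\psi_z$ vanishes on $(b,\infty)$.

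Taking transforms also shows that $(z-\Delta)(\varphi\#k_z)=\varphi$. Thus $\psi_z$ is smooth on $I$ and solves $\Delta\psi_z=z\psi_z-\varphi$, with zero Cauchy data at $b$. Equivalently, $\psi_z=V(z\psi_z-\varphi)$ on $(0,b]$, where $V$ is the Volterra operator

$$(Vu)(x)=\int_x^by^{-2\mu-1}\int_y^bu\,d\omega\,dy .$$

Iteration on each interval $[\varepsilon,b]$ gives $\psi_z=-\sum_{n\ge0}z^nV^{n+1}\varphi$. Since $(x/y)^{2\mu+1}\le1$ for $x\le y$, induction yields

$$x^{2\mu+1}|(V^n\varphi)(x)|\le b^{2\mu+1}\|\varphi\|_\infty\frac{(b-x)^{2n}}{(2n)!}\qquad(0<x\le b).$$

The right-hand side of (4.7) is therefore a power series in $z$ with coefficients $O(b^{2n}/(2n)!)$. This proves the claim.

It follows that $\Phi\,G_\mu h\in\mathcal O_{1/2}$ if and only if $G_\mu(\varphi\#h)\in\mathcal O_{1/2}$. By Lemma 4.2, the latter condition means that the continuous function $\varphi\#h$ is zero. □

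**Proposition 4.4.** *Let $h\in\mathcal A_{\exp}$ and $\mu\in E(h)$.*

*(i) $G_\mu h$ is meromorphic in $\mathbb C$. If $h\notin\Pi$, it has a nonzero pole.*

*(ii) If $\Phi\in\mathcal J_\mu(h)$, then $\Phi^2\in\mathcal J_{\mu+1}(h)$. In particular, $\mu+1\in E(h)$.*

*Proof.* By Proposition 3.3, $\mathcal J_\mu(h)$ has nonzero members. Let $\Phi$ be any of them. By Lemma 4.3, $G_\mu h=\Lambda/\Phi$ with $\Lambda\in\mathcal O_{1/2}$.

If this quotient has no nonzero pole, then $z^n\Lambda/\Phi$ is entire for some $n$, and so lies in $\mathcal O_{1/2}$. Lemma 4.2 then gives $h\in\Pi$, which proves (i).

By (4.3),

$$(\mu+1)\,\Phi^2\,G_{\mu+1}h=\mu\Lambda\Phi-z(\Lambda'\Phi-\Lambda\Phi')\in\mathcal O_{1/2}.$$

Lemma 4.3, at the order $\mu+1$, gives (ii). □

## 5. Uniform approximation with a fixed width

By (4.3), raising the order by one raises the multiplicity of each nonzero pole by one. The next lemma shows that a fractional step would raise it by a fraction, which is impossible for a meromorphic function.

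**Lemma 5.1.** *Let $h\in\mathcal A_{\exp}$ and $\nu=\mu+\delta$, with $0<\delta<1$. If both $G_\mu h$ and $G_\nu h$ are meromorphic in $\mathbb C$, then $G_\nu h$ has no nonzero pole.*

*Proof.* Suppose that $z_0\ne0$ is a pole of $G_\nu h$, of multiplicity $n\ge1$. Choose $\theta\in(-\pi/2,\pi/2)$ so that the ray

$$\zeta(s)=z_0+se^{i\theta}\qquad(s>0)$$

avoids the origin and all poles of both functions. Only countably many directions are excluded.

The ray eventually lies in the half-plane $\operatorname{Re}z>A$. Near the closed ray, take the branch of the logarithm that is principal in this half-plane, and define

$$\ell_\alpha(s)=\Gamma(\alpha+1)\,\zeta(s)^{-\alpha}\,(G_\alpha h)(\zeta(s))\qquad(\alpha=\mu,\nu).$$

Both functions are holomorphic near every $s>0$ and meromorphic near $s=0$. For large $s$, we have $\ell_\alpha(s)=L_\alpha(\zeta(s))$. Furthermore,

$$\lim_{s\to0}s^n\ell_\nu(s)=\kappa\ne0.\tag{5.1}$$

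For $t>0$,

$$\int_0^\infty e^{-tye^{i\theta}}y^{\delta-1}dy=\Gamma(\delta)\,e^{-i\theta\delta}\,t^{-\delta},$$

and the integral of the modulus is $\Gamma(\delta)(t\cos\theta)^{-\delta}$. We may therefore apply Fubini's theorem in (4.1) to obtain, for large $s$,

$$\Gamma(\delta)\,e^{-i\theta\delta}\,\ell_\mu(s)=\int_0^\infty\ell_\nu(s+y)\,y^{\delta-1}dy.\tag{5.2}$$

We check that the right-hand side is holomorphic near each $s_0>0$. Split the integral at a large number $Y$. The part over $[0,Y]$ is holomorphic because $\ell_\nu$ is holomorphic near $[s_0,s_0+Y]$. On $[Y,\infty)$, the integrand is $L_\nu(\zeta(s+y))\,y^{\delta-1}$. By (4.2), this is $O(y^{-\mu-2})$, uniformly for complex $s$ near $s_0$, so this part is holomorphic too. By analytic continuation, (5.2) holds for every $s>0$.

Now let $s\to0+$. The part of the integral over $[1,\infty)$ remains bounded. In the other part, substitute $y=su$. Since $s^n\ell_\nu(s)$ is bounded on $(0,2]$, dominated convergence and (5.1) give

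$$s^{n-\delta}\int_0^1\ell_\nu(s+y)\,y^{\delta-1}dy=\int_0^{1/s}s^n\ell_\nu\big(s(1+u)\big)\,u^{\delta-1}du\ \longrightarrow\ \kappa\int_0^\infty\frac{u^{\delta-1}}{(1+u)^n}\,du .$$

The last integral is finite and positive, because $0<\delta<1\le n$. Hence $s^{n-\delta}\ell_\mu(s)$ has a finite nonzero limit. As $n-\delta$ is not an integer, this contradicts the meromorphy of $\ell_\mu$ at $0$. □

**Theorem 5.2.** *Let $h\in\mathcal A_{\exp}\setminus\Pi$. Then either $\mathcal S_\mu(h)$ has the UAP for every $\mu\ge-1/2$, or there is $\mu_0\ge-1/2$ such that it lacks the UAP precisely for*

$$\mu=\mu_0,\ \mu_0+1,\ \mu_0+2,\ \dots$$

*Every $\mu_0\ge-1/2$ occurs, namely for $h=j_{\mu_0}$.*

*Proof.* By Proposition 4.4(ii), $E(h)+1\subset E(h)$. Suppose two members of $E(h)$ have a noninteger difference. Adding an integer to the smaller one, we obtain $\mu,\nu\in E(h)$ with $0<\nu-\mu<1$. By Proposition 4.4(i), both resolvent transforms are meromorphic and $G_\nu h$ has a nonzero pole. This contradicts Lemma 5.1.

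So $E(h)$ lies in one coset of $\mathbb Z$. If it is nonempty, it has a least element $\mu_0$ and equals $\mu_0+\mathbb N_0$.

For the last assertion, Lemma 4.1 and (4.6) give

$$(G_{\mu_0}j_{\mu_0})(z)=\frac1{z+1}.\tag{5.3}$$

By Lemma 4.3, every $\Phi\in\mathcal W$ with $\Phi(-1)=0$ belongs to $\mathcal J_{\mu_0}(j_{\mu_0})$. Hence $\mu_0$ is exceptional.

If $\mu_0-1$ were also an exceptional order, then $G_{\mu_0-1}j_{\mu_0}$ would be meromorphic. By (4.3), every nonzero pole of $G_{\mu_0}j_{\mu_0}$ would then be multiple, contrary to (5.3). □

**Corollary 5.3.** *Let $h\in\mathcal A_{\exp}\setminus\Pi$.*

*(i) The dimensions $d$ in which $\mathcal R_d(h)$ lacks the UAP form either the empty set or a progression $d_0,d_0+2,d_0+4,\dots$, and every $d_0\ge1$ occurs for some $h$. In particular, $\mathcal R_d(h)$ has the UAP for all even $d$ or for all odd $d$.*

*(ii) In every dimension, one additional coordinate for the centroids suffices: the span of the functions $\mathbf x\mapsto h(\|(\mathbf x,0)-\mathbf y\|)$, with $\mathbf y\in\mathbb R^{d+1}$, has the UAP on $\mathbb R^d$.*

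*Proof.* Part (i) follows from Theorem 5.2 and Proposition 3.3(ii).

The span in (ii) contains $\mathcal R_d(h)$ and consists of the restrictions of the members of $\mathcal R_{d+1}(h)$ to a hyperplane. By (i), at least one of these two classes has the UAP. By Proposition 3.3, it has it in the supremum norm, so restriction to the hyperplane is legitimate. □

**Example 5.4.** Let $h$ be the restriction of a nonconstant, continuous, even periodic function, such as $\cos x$, $|\sin x|$ or an even triangular wave. Its translates on the line have a common period, so $\mathcal R_1(h)$ lacks the UAP. Therefore the translates of $h(\|\mathbf x\|)$ are universal in $\mathbb R^d$ if and only if $d$ is even.

The exceptional activations above all oscillate. Below exponential growth, this is unavoidable.

**Theorem 5.5.** *Let $h\in\mathcal A\setminus\Pi$ be real, with $h(x)=O(e^{\varepsilon x})$ for every $\varepsilon>0$. Suppose that, for each real even polynomial $q$, the function $h-q$ is eventually nonnegative or eventually nonpositive. Then $E(h)=\emptyset$, and $\mathcal R_d(h)$ has the UAP for all $d$.*

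*Proof.* Suppose $\mu\in E(h)$. The meromorphic function $G_\mu h$ is real on $I$. By (4.5), there is a real even polynomial $q$ such that $G_\mu(h-q)$ is holomorphic at $0$. Choose the sign so that $u=\pm(h-q)$ is nonnegative on some interval $[x_0,\infty)$.

Fix an integer $n\ge\max\{\mu,0\}$ and an order $\nu\in\mu+\mathbb N_0$ with $\nu>n$. By (4.3), $G_\nu u$ is holomorphic at $0$. The growth hypothesis makes Lemma 4.1 valid for all $z>0$. Substituting $t=x^2s$ in the definition of $k_z$ and differentiating the resulting Laplace integral, we get

$$(-1)^n(G_\nu u)^{(n)}(z)=c_\nu\int_0^\infty u(x)\,x^{2n+1}\,\chi(zx^2)\,dx\qquad(z>0),$$

where $c_\nu>0$ and

$$\chi(y)=\int_0^\infty e^{-ys-1/(4s)}s^{n-\nu-1}ds .$$

The function $\chi$ is positive and decreasing, and $\chi(0)<\infty$.

As $z\to0+$, both the left-hand side and the integral over $[0,x_0]$ stay bounded. Monotone convergence on $[x_0,\infty)$ gives $\int_0^\infty|u|\,x^{2n+1}dx<\infty$. Hence $u\in L^1(\omega_\mu)$.

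Take a nonzero $\Phi\in\mathcal J_\mu(h)$. By (4.5) and Lemma 4.3, $z^k\Phi\in\mathcal J_\mu(u)$ for large $k$. Thus $z^k\Phi\,\mathcal F_\mu u=0$ on $(-\infty,0]$. The zeros of $\Phi$ are isolated, so $\mathcal F_\mu u=0$ and $u=0$ a.e. This contradicts $h\notin\Pi$. □

Theorem 5.5 covers at once Gaussians, multiquadrics, thin-plate splines, the logistic function and all real compactly supported members of $\mathcal A\setminus\Pi$. In particular, the first alternative of Theorem 5.2 occurs.

## 6. Uniform approximation with several orders or widths

Given nonempty sets $M\subset[-1/2,\infty)$ and $R\subset I$, let

$$\mathcal S_{M,R}(h)=\operatorname{span}\{T_s^\mu h_r:\ \mu\in M,\ r\in R,\ s\in I\}.$$

The networks of [15, 16] correspond to $M=\{\mu\}$ and $R=I$.

Call $R$ *thin* if some nonzero $\Phi\in\mathcal W$ vanishes at $-r^2$ for all $r\in R$. Equivalently, the functions $\cos rx$ $(r\in R)$ are incomplete in some $C[0,c]$, a property described in terms of density by Beurling and Malliavin [24]. Finite sets and $\mathbb N$ are thin. Sets with a finite accumulation point are not.

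**Theorem 6.1.** *The class $\mathcal S_{M,R}(h)$ has the UAP for every $h\in\mathcal A_{\exp}\setminus\Pi$ if and only if at least one of the following holds:*

*(a) two members of $M$ have a noninteger difference;*

*(b) $M$ is infinite;*

*(c) $R$ is not thin.*

*Proof.* Suppose the UAP fails for some $h\in\mathcal A_{\exp}\setminus\Pi$. Then $M\subset E(h)$. By Theorem 5.2, (a) fails and $M\subset\mu+\mathbb N_0$, where $\mu=\min M$. Let $z_0\ne0$ be a pole of $G_\mu h$.

By Lemma 3.1 and the Hahn–Banach theorem, a nonzero measure $m$ on some $[0,c]$ annihilates $\rho\#_\nu h_r$ for all $\rho\in\mathcal D$, $\nu\in M$ and $r\in R$. Since $\mathcal W$ has no common zero, Lemmas 3.2 and 4.3 show that $(\mathcal F_\nu m)(G_\nu h_r)$ is entire. By (4.3) and (4.4),

$$\mathcal F_{\mu+k}m\ \text{ vanishes at }r^2z_0\text{ to order at least }k+1\qquad(\mu+k\in M,\ r\in R).\tag{6.1}$$

The series for $e_\nu$ shows that

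$$(\mathcal F_\nu m)(\nu\zeta)\longrightarrow\int e^{\zeta x^2/4}\,dm(x)\qquad(\nu\to\infty),$$

locally uniformly in $\zeta\in\mathbb C$. The limit is not identically zero. By Hurwitz's theorem, these functions have a bounded number of zeros in a small fixed disc about the origin, for large $\nu$. If $M$ were infinite, (6.1) would give zeros of unbounded multiplicity at the points $r^2z_0/\nu\to0$. So (b) fails.

By Lemma 3.2 and (6.1), some nonzero $\Phi\in\mathcal W_b$, with $b>0$, vanishes at $r^2z_0$ for all $r\in R$. In particular, $R$ has no finite accumulation point. If $z_0<0$, the function $\Phi(|z_0|z)$ shows that $R$ is thin.

Otherwise $z_0=p_0^2$ with $\operatorname{Re}p_0>0$. The function $e^{-bp}\Phi(p^2)$ is bounded and holomorphic in the right half-plane and vanishes at the points $rp_0$. The Blaschke condition gives $\sum_{r\in R}1/r<\infty$. Since $|\sinh w|\le|w|e^{|\operatorname{Re}w|}$, the nonzero function

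$$\Phi(z)\prod_{r\in R}\frac{\sinh(\pi\sqrt z/r)}{\pi\sqrt z/r}$$

belongs to $\mathcal W$. It vanishes at every $-r^2$, so (c) fails in this case too.

Conversely, suppose that (a), (b) and (c) all fail. Then $M\subset\{\mu,\dots,\mu+K\}$ for some $\mu$ and $K$, and a nonzero $\Phi\in\mathcal W$ vanishes at $-r^2$ for all $r\in R$. Take $h=j_\mu$. By (4.4), (5.3) and Lemma 4.3, $\Phi\in\mathcal J_\mu(h_r)$ for all $r\in R$.

Consider a node $v=T_s^{\mu+k}h_r$, with $0\le k\le K$. It is bounded and continuous. Proposition 4.4(ii) gives

$$\Phi^{2^k}\in\mathcal J_{\mu+k}(h_r)\subset\mathcal J_{\mu+k}(v).$$

Applying the same proposition to $v$, we obtain $\Phi^{2^K}\in\mathcal J_{\mu+K}(v)$.

Let $\varphi\in\mathcal D$ satisfy $\mathcal F_{\mu+K}\varphi=\Phi^{2^K}$. Evaluating $\varphi\#_{\mu+K}v$ at $0$ gives $\int v\varphi\,d\omega_{\mu+K}=0$ for every node $v$. Since $\varphi\ne0$, the UAP fails. □

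We finally turn to networks whose nodes share an adjustable width, as in [2]. These form the sets

$$\mathcal S^0_\mu(h)=\bigcup_{r\in I}\mathcal S_\mu(h_r),\qquad \mathcal R^0_d(h)=\bigcup_{r\in I}\mathcal R_d(h_r),$$

which need not be linear spaces.

For a nonzero polynomial $P$, let $Z_{\mu,P}=\{v\in\mathcal E:P(\Delta_\mu)v=0\}$. Each factor $\Delta_\mu-z$ has a one-dimensional kernel in $\mathcal E$. Hence $Z_{\mu,P}$ has as a basis the functions $\partial_z^ke_\mu(z,\cdot)$, where $z$ is a root of $P$ and $k$ is less than its multiplicity. In particular, $Z_{\mu,P}$ is a finite-dimensional subspace of $\mathcal A_{\exp}$.

The next proof uses the flat limit $r\to0$, a device familiar from [5, 8].

**Theorem 6.2.** *Let $h\in\mathcal A$, with no restriction on its growth. Then $\mathcal S^0_\mu(h)$ lacks the UAP if and only if $h$ agrees a.e. with a member of some $Z_{\mu,P}$. The same holds for $\mathcal R_d^0(h)$, with $\mu=d/2-1$.*

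*Consequently, if $h\notin\Pi$, then $\mathcal S^0_\mu(h)$ has the UAP for all $\mu$ outside at most one progression $\mu_0+\mathbb N_0$, and $\mathcal R^0_d(h)$ has the UAP for all even $d$ or for all odd $d$.*

*Proof.* Assume that $h$ agrees a.e. with no member of any $Z_{\mu,P}$. These spaces are finite-dimensional and $\rho_\varepsilon\#h\to h$, so

$$\text{no }Z_{\mu,P}\text{ contains all the functions }\rho\#h\quad(\rho\in\mathcal D).\tag{6.2}$$

Fix $n\in\mathbb N_0$. We claim that the map $\rho\mapsto\big(\Delta^k(\rho\#h)(0)\big)_{0\le k\le n}$ is onto $\mathbb C^{n+1}$. Otherwise, some $P\ne0$ would satisfy $P(\Delta)(\rho\#h)(0)=0$ for all $\rho$. Replacing $\rho$ by $T_x\rho$, we would get $P(\Delta)(\rho\#h)(x)=0$ for all $x$, contrary to (6.2).

For $v\in\mathcal E$, the number $\Delta^kv(0)$ is a fixed nonzero multiple of $v^{(2k)}(0)$. So there are functions $v_k=\rho_k\#h$ with

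$$v_k(x)=x^{2k}+O(x^{2n+2})\qquad(x\to0,\ 0\le k\le n).$$

For any scalars $c_k$, the function $\sum_kc_kr^{-2k}v_k(rx)$ lies in the locally uniform closure of $\mathcal S_\mu(h_r)$, by Lemma 3.1 and (2.1). As $r\to0$, it converges locally uniformly to $\sum_kc_kx^{2k}$. The Weierstrass theorem now gives the UAP of $\mathcal S^0_\mu(h)$.

In $\mathbb R^d$, put $H=h(\|\cdot\|)$. The same rescaling applies once every polynomial of degree at most $n$ is the $n$-th Taylor polynomial at $0$ of some $\psi*H$, with $\psi\in C_c^\infty(\mathbb R^d)$. If this failed, then $Q(\partial)H=0$ in the sense of distributions for some polynomial $Q\ne0$. The average of $|Q(\xi)|^2$ over the orthogonal group is a nonzero polynomial $P(\|\xi\|^2)$ on $\mathbb R^d$. Since $H$ is radial, $P(\Delta)H=0$, which again contradicts (6.2).

Conversely, let $h\in Z_{\mu,P}$ and $n=\deg P$. Every network of common width $r$, of either kind, is annihilated by $P(r^{-2}\Delta)$. Suppose a sequence of such networks converged to $|x|^{2n}$ in the essential supremum norm on $\{|x|\le1\}$. Normalize the coefficient vectors of the corresponding polynomials and pass to a convergent subsequence. We obtain a nonzero polynomial $P_\infty$ of degree at most $n$ such that $P_\infty(\Delta)|x|^{2n}=0$ on $\{0<|x|<1\}$. This is impossible, because the functions $\Delta^k|x|^{2n}$ $(0\le k\le n)$ are nonzero and have distinct degrees.

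Finally, if the UAP fails at an order $\mu$, or in a dimension $d=2\mu+2$, then $h$ agrees a.e. with a member of $\mathcal A_{\exp}$, and $\mu\in E(h)$. The last assertion follows from Theorem 5.2. □

## 7. Conclusions

For activations of at most exponential growth, the order of the Hankel translation can replace the whole family of widths. A nonpolynomial activation is universal at one fixed width for all orders outside at most one progression of step one. For standard RBFNNs, the only possible failure is along the dimensions $d_0,d_0+2,\dots$, and one additional coordinate for the centroids removes it.

The growth condition is not needed when the common width is adjustable. At a fixed width it is used to define the resolvent transform, and we do not know whether Theorem 5.2 holds without it.
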